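# A Short Proof of the Oracle Property for the Rescaled Normal-Exponential-Gamma Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 6.3 of Rockova and Lesaffre (2014) states that the maximum a posteriori (MAP) estimator under a rescaled normal-exponential-gamma (NEG) prior is consistent in variable selection and asymptotically normal. Its setting is linear regression with a fixed number of predictors, unit error variance, nonsingular Fisher information and a fixed shape parameter. We give an elementary proof in the same setting, valid for any global posterior mode. The mode is compared with two points: the least squares estimator on the true support, and the mode itself with one coordinate deleted. Both comparisons rest on a single consequence of Jensen's inequality. The proof needs no special functions, no derivatives of the penalty, no preliminary consistency argument and no general theorem on penalized likelihood. It also allows a wider range of scales: for the prior $\mathrm{NEG}(a,n^2s_n)$ it suffices that $ns_n\to\infty$ and $\log(ns_n)=o(\sqrt n)$.

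**Keywords:** Bayesian shrinkage estimation, MAP estimator, Normal-exponential-gamma prior, Oracle property

## 1 Introduction

Regression analyses of genomic data usually aim at a short list of relevant predictors together with reliable estimates of their effects. The posterior mode under a sharply peaked, heavy-tailed prior can serve both purposes, since the peak produces exact zeros and the tails leave large coefficients nearly untouched. Examples include the normal-exponential-gamma (NEG) prior of Griffin and Brown (2011) and the generalized double Pareto prior of Armagan et al. (2013). Both papers study the oracle property of Fan and Li (2001), which asks an estimator to find the true support and to behave asymptotically as if that support had been given.

Rockova and Lesaffre (2014) used the NEG prior to bring gene pathway information into variable selection. Their main theoretical result, Theorem 6.3, is the oracle property of the maximum a posteriori (MAP) estimator when the shape of the prior is held fixed and its scale is $n^2s_n$, with $s_n\to0$ and $\sqrt n s_n\to\infty$. They express the first two derivatives of the penalty through parabolic cylinder functions and evaluate three limits, using an asymptotic expansion, recursion formulas and the values of these functions at zero. The statistical conclusions are then taken from the theory of Fan and Li (2001), which concerns local maximizers.

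Direct arguments for global optimizers are available for other penalties. Huang et al. (2008) treated the bridge penalty, excluding irrelevant predictors by setting their coefficients to zero and comparing objective values. Dicker et al. (2013) used a similar comparison for local minimizers under the seamless-$L_0$ penalty. The oracle least squares estimator serves as a reference point in Kim et al. (2008), Zhang and Zhang (2012) and Yüzbaşı (2026). Closest to our argument are the proofs of Theorems 5.1 and 6.1 in Ghosh et al. (2026), for a weighted logarithmic penalty. Carried over to the present problem, their scheme has four stages: consistency, the root-$n$ rate, exclusion of irrelevant predictors, and an expansion of the stationarity equations.

In this paper we keep the exclusion step and replace the other three stages by one inequality, obtained by comparing the mode with the oracle estimator. We bound the change in the penalty by the slope of its chord from the origin. This bound is valid everywhere, so the mode need not be localized first. The linear term of the inequality involves only the irrelevant coordinates, so the same inequality gives the root-$n$ rate before these are excluded and the limiting distribution afterwards. The chord bound comes from writing the prior as a Laplace transform, a view of concave penalties developed by Polson and Scott (2012) and Zhang and Li (2015), among others.

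Section 2 sets up the model, and Section 3 derives the inequalities needed for the penalty. The oracle property is proved in Section 4. Section 5 uses a one-predictor example to show why the lower condition on the scale is needed and why local modes must be distinguished from global ones. We close with a discussion in Section 6.

## 2 Model Formulation

Let $\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\boldsymbol X$ is an $n\times p$ matrix and the error variance is one. Neither $p$ nor the true vector $\boldsymbol\beta$ depends on $n$. We write $\mathcal A=\{j:\beta_j\ne0\}$ and denote the Euclidean norm by $\|\cdot\|$. Our only assumption on the data is that, for a positive definite matrix $\boldsymbol I$,

$$
\boldsymbol G_n=\frac{\boldsymbol X'\boldsymbol X}{n}\xrightarrow{\ P\ }\boldsymbol I,
\qquad
\frac{\boldsymbol X'\boldsymbol\varepsilon}{\sqrt n}\xrightarrow{\ d\ }\mathrm N(\boldsymbol 0,\boldsymbol I).
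\tag{1}
$$

Rockova and Lesaffre (2014) assume Gaussian errors and conditions (A)–(C) of Fan and Li (2001). These require the observations $(\boldsymbol x_i,Y_i)$ to be independent and identically distributed, with finite and positive definite Fisher information $\boldsymbol I=\mathsf E\,\boldsymbol x_1\boldsymbol x_1'$. They therefore imply (1), by the law of large numbers and the central limit theorem. Condition (1) also holds for Gaussian errors and fixed designs with $\boldsymbol G_n\to\boldsymbol I$. The submatrix $\boldsymbol I_{\mathcal A}$, with rows and columns in $\mathcal A$, is the information in the model with known support.

Under the $\mathrm{NEG}(a,s)$ prior, with $a,s>0$, the coefficients are independent copies of a variable $b$ generated by

$$
b\mid\tau^2\sim\mathrm N(0,\tau^2),\qquad
\tau^2\mid\lambda^2\sim\mathrm{Exp}(\text{rate }\lambda^2),\qquad
\lambda^2\sim\Gamma(\text{shape }a,\ \text{scale }s).
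$$

Let $T$ be a positive random variable with density proportional to $t^{2a}e^{-t^2/2}$. A change of variables (Appendix A) shows that the marginal density of $b$ satisfies

$$
p_{a,s}(b)\propto\exp\{-\rho(\sqrt s\,|b|)\},
\qquad\text{where}\qquad
\rho(x)=-\log\mathsf E\,e^{-xT}.
\tag{2}
$$

A MAP estimator $\widehat{\boldsymbol\beta}$ under the $\mathrm{NEG}(a,n^2s_n)$ prior is thus any measurable choice of a global minimizer of

$$
L_n(\boldsymbol b)=\frac12\|\boldsymbol Y-\boldsymbol X\boldsymbol b\|^2+\sum_{j=1}^p\rho(r_n|b_j|),
\qquad r_n=n\sqrt{s_n}.
\tag{3}
$$

## 3 Some Properties of the NEG Penalty

The following lemma contains everything we use about the prior.

**Lemma 3.1.** *The function $\rho$ is continuous on $[0,\infty)$ and increases from $\rho(0)=0$ to infinity. For $0<x\le y$,*

$$
\rho(x)\ge\frac xy\,\rho(y),
\tag{4}
$$

$$
\rho(y)-\rho(x)\le(2a+1)\log(y/x).
\tag{5}
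$$

*Proof.* The first assertion follows from $T>0$ and dominated convergence. Jensen's inequality gives $\mathsf E\,e^{-xT}\le(\mathsf E\,e^{-yT})^{x/y}$, which is (4). Substituting $z=xt$ gives

$$
x^{2a+1}e^{-\rho(x)}\propto\int_0^\infty z^{2a}e^{-z}e^{-z^2/(2x^2)}\,\mathrm dz.
$$

The right side increases with $x$, which is (5). ∎

In particular, $L_n$ is continuous and tends to infinity with $\|\boldsymbol b\|$, so it has a global minimizer. We will also use (4) in the form

$$
\rho(y)-\rho(x)\le\frac{\rho(y)}{y}\,|y-x|\qquad(x\ge0,\ y>0).
\tag{6}
$$

For $x\le y$ this is a rearrangement of (4), and for $x>y$ the left side is negative.

**Remark 3.1.** *Inequality (4) says that $\rho(x)/x$ is nonincreasing. This is a familiar condition in sparse recovery; see, for instance, Chen and Gu (2014).*

## 4 The Oracle Property

We impose on the scale the conditions

$$
ns_n\to\infty,\qquad \log(ns_n)=o(\sqrt n).
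\tag{7}
$$

If $s_n\to0$ and $\sqrt n s_n\to\infty$, then eventually $\sqrt n\le ns_n\le n$, so (7) holds. The next result therefore contains Theorem 6.3 of Rockova and Lesaffre (2014).

**Theorem 4.1.** *Let $p$, $\boldsymbol\beta$ and $a>0$ be fixed, and assume (1) and (7). Let $\widehat{\boldsymbol\beta}$ be a global minimizer of (3), and put $\mathcal A_n=\{j:\widehat\beta_j\ne0\}$. Then*

*(a) $\mathsf P(\mathcal A_n=\mathcal A)\to1$;*

*(b) $\sqrt n(\widehat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}\mathrm N(\boldsymbol 0,\boldsymbol I_{\mathcal A}^{-1})$.*

*Proof.* Let $\widetilde{\boldsymbol\beta}$ be the least squares estimator on $\mathcal A$, with zeros elsewhere, and put $\boldsymbol W=\boldsymbol X'(\boldsymbol Y-\boldsymbol X\widetilde{\boldsymbol\beta})/\sqrt n$. By (1) and the normal equations,

$$
\sqrt n(\widetilde{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}\mathrm N(\boldsymbol 0,\boldsymbol I_{\mathcal A}^{-1}),
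\qquad \boldsymbol W=O_P(1),\qquad \boldsymbol W_{\mathcal A}=\boldsymbol 0.
\tag{8}
$$

For suitable constants $0<\mu\le\nu$, with probability tending to one the eigenvalues of $\boldsymbol G_n$ lie in $[\mu,\nu]$ and $\widetilde\beta_j\neq0$ for all $j\in\mathcal A$. We work on this event. By (5) with $x=1$, and then (7),

$$
\delta_n:=\sum_{j\in\mathcal A}\frac{\rho(r_n|\widetilde\beta_j|)}{\sqrt n\,|\widetilde\beta_j|}
=O_P\!\left(\frac{\log r_n}{\sqrt n}\right)=o_P(1).
$$

Moving from $\widetilde{\boldsymbol\beta}$ to $\widetilde{\boldsymbol\beta}+\boldsymbol v/\sqrt n$ changes the first term of (3) by $q(\boldsymbol v)=\frac12\boldsymbol v'\boldsymbol G_n\boldsymbol v-\boldsymbol W'\boldsymbol v$, and

$$
q(\boldsymbol v)\ge\frac\mu2\|\boldsymbol v\|^2-\boldsymbol W'\boldsymbol v,
\qquad
\|\nabla q(\boldsymbol v)\|\le\|\boldsymbol W\|+\nu\|\boldsymbol v\|.
\tag{9}
$$

Write $\boldsymbol u=\sqrt n(\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta})$.

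*Comparison with the oracle.* The vector $\widetilde{\boldsymbol\beta}$ carries no penalty outside $\mathcal A$. Hence $L_n(\widehat{\boldsymbol\beta})\le L_n(\widetilde{\boldsymbol\beta})$ and (6) give

$$
\frac\mu2\|\boldsymbol u\|^2-\boldsymbol W'\boldsymbol u
\le\sum_{j\in\mathcal A}\left[\rho(r_n|\widetilde\beta_j|)-\rho(r_n|\widehat\beta_j|)\right]
\le\delta_n\|\boldsymbol u\|.
\tag{10}
$$

It follows that $\|\boldsymbol u\|\le R:=1+2(\|\boldsymbol W\|+\delta_n)/\mu=O_P(1)$.

*Deletion of one coordinate.* Suppose that $u_j=\sqrt n\,\widehat\beta_j\ne0$ for some $j\notin\mathcal A$. Replacing $\widehat\beta_j$ by zero lowers the penalty by $\rho(\sqrt{ns_n}\,|u_j|)$. The move stays within the ball $\|\boldsymbol v\|\le R$, so by (9) it raises $q$ by at most $(\|\boldsymbol W\|+\nu R)|u_j|$. Using in turn $R\ge1$, inequality (4) and the minimality of $\widehat{\boldsymbol\beta}$, we obtain

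$$
\rho(\sqrt{ns_n})\le\rho(\sqrt{ns_n}\,R)
\le\frac{R}{|u_j|}\,\rho(\sqrt{ns_n}\,|u_j|)
\le R\,(\|\boldsymbol W\|+\nu R).
$$

The left side tends to infinity and the right side is $O_P(1)$. Thus $\widehat{\boldsymbol\beta}_{\mathcal A^c}=\boldsymbol 0$ with probability tending to one.

On that event $\boldsymbol W'\boldsymbol u=0$, because $\boldsymbol W_{\mathcal A}=\boldsymbol 0$, and (10) yields

$$
\sqrt n\,\|\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta}\|\le2\delta_n/\mu=o_P(1).
\tag{11}
$$

Together with (8), this proves (b). By (b), all coordinates of $\widehat{\boldsymbol\beta}_{\mathcal A}$ are nonzero with probability tending to one, which completes the proof of (a). ∎

**Remark 4.1.** *By (a), one may write $\widehat{\boldsymbol\beta}_{\mathcal A_n}$ in place of $\widehat{\boldsymbol\beta}_{\mathcal A}$ in (b), as Rockova and Lesaffre (2014) do. Under their conditions on $s_n$, inequality (11) also gives the rate $\|\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta}\|=O_P(\log n/n)$. The same conclusions hold for constant $s_n=s>0$.*

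**Remark 4.2.** *The likelihood enters the proof only through (8) and (9). For a general parametric model satisfying conditions (A)–(C) of Fan and Li (2001), the argument therefore applies to the posterior maximizer over a sufficiently small fixed ball around $\boldsymbol\beta$ (proof in Appendix B).*

## 5 An Example with a Single Predictor

The proof of Theorem 4.1 does not depend on this section, whose purpose is to explain two of its hypotheses. We denote the standard normal distribution function by $\Phi$.

**Theorem 5.1.** *Let $p=1$ and $\beta=0$, with a fixed design satisfying $\boldsymbol X'\boldsymbol X=n$ and independent standard normal errors. Put $c=\sqrt{4a+2}$. For every $n$ and every $s_n>0$:*

*(a) the MAP estimator is nonzero with probability at least $\Phi(-\sqrt{ns_n}\,\mathsf ET)$;*

*(b) with probability at least $\Phi(3c)-\Phi(2c)$, the posterior has a local mode in $(c/\sqrt n,\,4c/\sqrt n)$.*

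*Proof.* Here $W=\boldsymbol X'\boldsymbol Y/\sqrt n\sim\mathrm N(0,1)$. Up to an additive constant, $L_n(v/\sqrt n)$ equals

$$
g(v)=\tfrac12(v-W)^2+\rho(\sqrt{ns_n}\,|v|).
$$

Jensen's inequality gives $\rho(x)\le x\,\mathsf ET$. If $W>\sqrt{ns_n}\,\mathsf ET$, then $g(v)<g(0)$ for small $v>0$, which proves (a).

If $2c\le W\le3c$, then $W-c\ge W/2$, and (5) gives

$$
g(W-c)-g(W)\ge c^2/2-(2a+1)\log2>0.
$$

Also $g(W+c)>g(W)$. The minimum of $g$ over $[W-c,W+c]\subset[c,4c]$ is therefore attained in the interior, which proves (b). ∎

**Remark 5.1.** *Part (a) shows that, in this example, the condition $ns_n\to\infty$ is necessary for consistency in variable selection.*

**Remark 5.2.** *Fan and Li (2001) prove their sparsity lemma by showing that, with probability tending to one, the derivative of the objective in an irrelevant coordinate has constant sign on $(0,C/\sqrt n)$. Part (b) shows that this step fails for the rescaled NEG penalty when $C\ge4c$. The slope condition checked by Rockova and Lesaffre (2014) lets the coefficient tend to zero before $n$ tends to infinity, and so does not control that interval. Their conclusion is nevertheless correct for the global mode, by Theorem 4.1.*

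## 6 Discussion

For fixed $p$ and known variance, the oracle property of the rescaled NEG prior comes from three features of an increasing penalty. It lies above its chords from the origin, it is unbounded, and it grows at most logarithmically. The first feature makes both comparisons possible. The second removes irrelevant predictors, and the third makes the shrinkage of relevant ones negligible on the root-$n$ scale. None of them requires the closed form of the prior density.

Like the original theorem, our result concerns a prescribed sequence of scales. It does not cover scales estimated from pathway information or a growing number of predictors. It also says nothing about whether a given algorithm reaches the global mode. Since false local modes persist with probability bounded away from zero in the example of Section 5, there is good reason to compare posterior values across several starting points, as Rockova and Lesaffre (2014) recommend.

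## Appendix A: Proof of Equation (2)

Given $\lambda$, the characteristic function of $b$ at $\omega$ is

$$
\mathsf E\big(e^{-\omega^2\tau^2/2}\mid\lambda\big)=\frac{2\lambda^2}{2\lambda^2+\omega^2}.
$$

Hence $b$ is conditionally Laplace with rate $\sqrt2\,\lambda$, a fact that goes back to Andrews and Mallows (1974). Write this rate as $\sqrt s\,t$. Then $t^2/2=\lambda^2/s\sim\Gamma(a,1)$, so $t$ has density proportional to $t^{2a-1}e^{-t^2/2}$. Therefore

$$
p_{a,s}(b)\propto\int_0^\infty t\,e^{-\sqrt s\,|b|t}\;t^{2a-1}e^{-t^2/2}\,\mathrm dt
\propto\mathsf E\,e^{-\sqrt s\,|b|T}.
$$

## Appendix B: Proof of Remark 4.2

Let $\ell_n$ be the negative log-likelihood of $n$ independent and identically distributed observations, and use it as the first term of (3). Under conditions (A)–(C) of Fan and Li (2001), the score of one observation at $\boldsymbol\beta$ has mean zero and finite positive definite covariance $\boldsymbol I=\mathsf E\,\nabla^2\ell_1(\boldsymbol\beta)$. Moreover, the third derivatives of $\ell_1$ are bounded near $\boldsymbol\beta$ by an integrable function of the observation. By the law of large numbers, there are a closed ball $B$ centered at $\boldsymbol\beta$ and constants $0<\mu\le\nu$ such that, with probability tending to one, the eigenvalues of $n^{-1}\nabla^2\ell_n$ lie in $[\mu,\nu]$ throughout $B$.

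We apply the classical theorem on unpenalized likelihood equations (Lehmann and Casella 1998, Chapter 6, Theorem 5.1) to the submodel $\boldsymbol b_{\mathcal A^c}=\boldsymbol 0$. Under (A)–(C), it provides an estimator $\widetilde{\boldsymbol\beta}$ in this submodel that solves its likelihood equations with probability tending to one and satisfies $\sqrt n(\widetilde{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}\mathrm N(\boldsymbol 0,\boldsymbol I_{\mathcal A}^{-1})$. Put

$$
\boldsymbol W=-\nabla\ell_n(\widetilde{\boldsymbol\beta})/\sqrt n,
\qquad
q(\boldsymbol v)=\ell_n(\widetilde{\boldsymbol\beta}+\boldsymbol v/\sqrt n)-\ell_n(\widetilde{\boldsymbol\beta}).
$$

With probability tending to one, $\widetilde{\boldsymbol\beta}\in B$, $\boldsymbol W_{\mathcal A}=\boldsymbol 0$ and

$$
\|\boldsymbol W\|\le\|\nabla\ell_n(\boldsymbol\beta)\|/\sqrt n+\nu\sqrt n\,\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(1).
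$$

This gives (8). Taylor's theorem gives (9) whenever $\widetilde{\boldsymbol\beta}+\boldsymbol v/\sqrt n\in B$.

The ball $B$ is convex, and setting a coordinate outside $\mathcal A$ to zero maps it into itself. Both comparisons in Section 4 thus apply to any minimizer of $L_n$ over $B$. Under (7), such a minimizer satisfies conclusions (a) and (b) of Theorem 4.1. In particular, with probability tending to one it lies in the interior of $B$ and is a local posterior mode.
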